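# A Short Proof of the Improvement Bound for Robust Conservative Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust Conservative Policy Iteration (RCPI) rests on a lower bound for the worst-case return of a new policy in terms of a local surrogate. We prove this bound with a single Bellman inequality, using no performance difference lemma, coupling, or comparison of visitation measures. The proof gives a stronger result: every penalty term involving the distance between worst-case transitions can be deleted. Monotone improvement and the iteration bound follow at once. A five-state example shows that the accuracy guarantee claimed for RCPI is false. Under a coverage condition, deleting the unnecessary penalty restores convergence to an optimal policy.**

***Index Terms*—Robust Markov decision process, conservative policy iteration, monotone improvement, Bellman inequality.**

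## I. Introduction

Reinforcement learning (RL) agents are often deployed under dynamics that differ from those seen in training. A robust Markov decision process (MDP) accounts for this by scoring each policy against the least favorable transition model in a given set [2], [3].

For a single model, conservative policy iteration [4] and trust region policy optimization (TRPO) [5] improve a policy by maximizing a lower bound on its return. The RCPI algorithm of [1] carries this scheme over to robust MDPs. Its central result, [1, Theorem 1], is the required lower bound, and the properties of the algorithm are stated in [1, Theorem 2].

The proof in [1] changes the policy and the worst-case transition together. It needs a second-order resolvent expansion, a separate estimate of the surrogate, and norm bounds on a remainder that mixes the two changes. We instead fix an arbitrary transition, check that the surrogate nearly satisfies the Bellman inequality of the new policy, and minimize over transitions at the end.

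### A. Contributions

- We give a short, self-contained proof of [1, Theorem 1], with no added assumption and a smaller penalty (Theorem 1). Its only inputs are two textbook facts, which we also prove.
- We deduce the monotonicity, termination inequality, and iteration count of [1, Theorem 2]. The remaining assertion of that theorem, on the accuracy of the output, is false (Proposition 1).
- We prove an accuracy guarantee for the update with the smaller penalty, assuming that every state is visited (Theorem 2(iii)).

### B. Related Work

*a) Improvement bounds for a single model:* The surrogate and the quadratic penalty are due to Kakade and Langford [4]. Schulman et al. [5] extended the bound to arbitrary pairs of policies, with one proof by coupling and another by perturbation. The latter is the one adapted in [1]. Achiam [6] gives a short proof from a performance difference identity, a resolvent estimate for visitation measures, and Hölder's inequality. For a single model, our Theorem 1 is exactly the bound of [5].

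*b) Improvement bounds with model uncertainty:* Li, Lan, and Zhao [7] prove a robust performance difference inequality. Sun et al. [8] already compare two policies under one fixed transition, namely the worst case for the new policy. Their bound involves the advantage function of that transition rather than the robust advantage. Our Theorem 1 could also be assembled from the inequality of [7] and the visitation estimate of [6], although we have not seen this written down. Our calculation is dual to that route. It works with value functions, so that one comparison replaces both lemmas and the visitation measure of the new policy never appears.

*c) Dynamic programming arguments:* Comparison through Bellman inequalities is classical [9], as is the robust Bellman equation [2], [3], [7]. Our convergence proof uses the minorization argument of [5] and the mixture step of [4]. Linear convergence of related non-robust methods is proved in [10], and through the gap between optimal and suboptimal actions in [11].

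## II. Preliminaries

We work in the setting of [1].

### A. Robust reinforcement learning

The state space $\mathcal S$ and action space $\mathcal A$ are finite, the reward is $r:\mathcal S\to[0,1]$, and the discount factor is $\gamma\in(0,1)$. The uncertainty set $\mathcal U=\times_{s,a}\mathcal U_{s,a}$ is a product of nonempty compact sets. Each $u\in\mathcal U$ gives a transition kernel $P_u(\cdot|s,a)=P_0(\cdot|s,a)+u_{s,a}$. The initial distribution $\mu_0$ is a point mass in [1] and may be arbitrary here.

Functions on $\mathcal S$ are column vectors, measures are row vectors, and vector inequalities are entrywise. For a policy $\pi$, let $P_{u,\pi}(s,s')=\sum_a\pi(a|s)P_u(s'|s,a)$ and

$$V_u^\pi=\sum_{t\ge0}\gamma^tP_{u,\pi}^t\,r,\qquad \rho_{\pi,u}=\sum_{t\ge0}\gamma^t\mu_0P_{u,\pi}^t .$$

The robust value function and Q-function are

$$V^\pi(s)=\min_uV_u^\pi(s),\qquad Q^\pi(s,a)=\min_u\big[r(s)+\gamma P_u(\cdot|s,a)V_u^\pi\big].$$

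The robust advantage is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$, and the robust return is $\eta(\pi)=\mu_0V^\pi$.

### B. The local surrogate

With the current policy $\pi$ understood, put

$$g_{\pi'}(s)=\sum_a\pi'(a|s)A^\pi(s,a),\qquad L_\pi(\pi')=\eta(\pi)+\min_u\rho_{\pi,u}\,g_{\pi'} .$$

Fix a worst-case uncertainty $u(\pi)\in\arg\min_u\mu_0V_u^\pi$ for each policy, and define

$$\epsilon=\max_{s,a}|A^\pi(s,a)|,\qquad \alpha=\alpha_{\pi,\pi'}=\max_s\tfrac12\sum_a|\pi'(a|s)-\pi(a|s)|,$$

$$\beta=\max_{s,a,s'}|P_{u(\pi)}(s'|s,a)-P_{u(\pi')}(s'|s,a)|.$$

## III. The Improvement Bound and Its Consequences

### A. Derive the improvement bound

**Theorem 1.** *For all policies $\pi$ and $\pi'$,*

$$\eta(\pi')\ \ge\ M_\pi(\pi'):=L_\pi(\pi')-\frac{4\gamma\epsilon\alpha^2}{(1-\gamma)^2}.\tag{1}$$

*Moreover, $\eta(\pi)=L_\pi(\pi)=M_\pi(\pi)$.*

*Proof.* See Appendix B. □

The inequality of [1, Theorem 1] reads $\eta(\pi')\ge M_\pi(\pi')-B_\pi(\pi')$, where

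$$B_\pi(\pi')=\frac{\gamma^2(\beta^2+2\alpha\beta)}{(1-\gamma)^3}+\frac{2\gamma\epsilon\alpha\beta}{(1-\gamma)^2}.$$

Since $B_\pi\ge0$ and $B_\pi(\pi)=0$, Theorem 1 implies that result in full, including its equality case.

For $0\le\delta<1$, let $\Pi_\delta$ be the set of policies with $\pi(a|s)\ge\delta/|\mathcal A|$ everywhere. This is the restricted class of [1], and $\Pi_0$ contains all policies. The two bounds give two versions of the algorithm.

**Algorithm 1** (RCPI with tolerance $\tau>0$). Start from $\pi_0\in\Pi_\delta$. For $i=0,1,\dots$:

1. Choose $\pi_{i+1}\in\Pi_\delta$ to maximize $M_{\pi_i}-B_{\pi_i}$ (the *original update*) or $M_{\pi_i}$ (the *reduced update*).
2. If $\eta(\pi_{i+1})-\eta(\pi_i)<\tau$, return $\pi_i$.

The original update is the one analyzed in [1, Appendix C, Eq. (8)]. As there, we assume that its maximum is attained. The reduced objective is continuous, so it always has a maximizer.

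### B. Properties of the algorithm

Let $\pi^*\in\Pi_\delta$ maximize the robust value at every state, as provided by Lemma 3, and write $Q^*=Q^{\pi^*}$. Let $\lambda$ be the smallest positive value of $\max_bQ^*(s,b)-Q^*(s,a)$, with $\lambda=1$ if there is none.

**Theorem 2.** *Let $\{\pi_i\}$ be generated by Algorithm 1.*

*(i) With either update, $\eta(\pi_i)$ is non-decreasing, and the algorithm stops within $1+\frac1{(1-\gamma)\tau}$ iterations.*

*(ii) With either update, the output $\pi=\pi_i$ and its successor $\pi'=\pi_{i+1}$ satisfy $\eta(\pi^*)-\eta(\pi)<\tau+\mathcal E$, where $\mathcal E=\eta(\pi^*)-\eta(\pi')\ge0$.*

*(iii) Suppose that $\rho_{\sigma,u}(s)\ge m>0$ for all $\sigma\in\Pi_\delta$, $u\in\mathcal U$, and $s\in\mathcal S$. Set $\kappa=m^2(1-\gamma)^5/16$. With the reduced update, the output satisfies*

$$\eta(\pi^*)-\eta(\pi)<\min\Big\{\sqrt{\tau/\kappa},\ \frac{2\tau}{\kappa\lambda}\Big\}.$$

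*Proof.* See Appendix C. □

Item (i) gives [1, Theorem 2(i)] and the iteration count in [1, Theorem 2(iii)]. Item (ii) gives [1, Theorem 2(ii)] as worded, although that statement says little because its constants may depend on the policies. The further claim in [1] is that the original update reaches accuracy $\tau/\delta$. Section IV refutes this, and item (iii) is our replacement.

*Discussion of the assumptions:* Coverage is needed only in item (iii). It holds with $m=\min_s\mu_0(s)$ when $\mu_0$ has full support. Taking $\delta=0$ compares the output with the unrestricted optimum.

*Complexity:* With $\tau=\xi^2$, the reduced update reaches accuracy $\xi/\sqrt\kappa$ in $\mathcal O\big(\frac1{1-\gamma}\frac1{\xi^2}\big)$ iterations, the order announced in [1]. The sample complexity announced there concerns a bilevel solver for the update. It is part of neither theorem, and we make no claim about it.

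## IV. A Counterexample

The extra penalty $B_\pi$ can trap the algorithm, because a small change of policy can make the worst-case transition jump.

**Proposition 1.** *There are a five-state robust MDP with a Kullback–Leibler uncertainty set and a policy $\pi_0$ with the following property. For every $\delta\in(0,\frac12]$ and $\tau>0$, the coverage condition holds, yet every iterate of the original update satisfies $\eta(\pi^*)-\eta(\pi_i)\ge\frac1{32}$.*

*Proof.* Take $\gamma=\frac12$, actions $\{0,1\}$, and states $s_0,x,y,z_0,z_1$, starting at $s_0$.

- The states $y,z_0,z_1$ are absorbing, with rewards $\frac14,0,1$. The other rewards are zero.
- At $x$, action $a$ leads to $z_a$.
- At $s_0$, action $a$ leads to $x$ with an uncertain probability $w_a\in[\frac14,\frac34]$, and otherwise to $y$.

This is the set $\mathrm{KL}(P_u(\cdot|s,a)\,\|\,P_0(\cdot|s,a))\le c$, with nominal value $w_a=\frac12$ and $c=\mathrm{KL}\big((\frac14,\frac34)\,\|\,(\frac12,\frac12)\big)$. Coverage holds with $m=\delta/16$.

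Write $p=\pi(1|x)$. Then $V^\pi(x)=p$ and $V^\pi(y)=\frac12$, so

$$\eta(\pi)=\min\Big\{\frac{6p+1}{16},\ \frac{2p+3}{16}\Big\}.$$

This is strictly increasing in $p$ and at most $\frac5{16}$. Both actions have positive probability at $s_0$. Hence the worst case is $w_0=w_1=\frac34$ when $p<\frac12$, and $w_0=w_1=\frac14$ when $p>\frac12$.

Let $\pi_0$ have $p=\frac25$ and be uniform at the other states, so that $\eta(\pi_0)>\frac3{16}$. The original objective equals $\eta(\pi)$ at $\pi'=\pi$. By Theorem 1, each step $\pi\to\pi'$ therefore satisfies

$$2\beta^2\le B_\pi(\pi')\le M_\pi(\pi')-\eta(\pi)\le\eta(\pi')-\eta(\pi)<\tfrac18 .$$

Thus $p$ never decreases, every step has $\beta<\frac14$, and a step that leaves $p$ unchanged has $\beta=0$.

To reach $p>\frac12$, the worst-case value of $w_0$ must move by $\frac12$. It can move only on the step leaving $\{p<\frac12\}$ and the step entering $\{p>\frac12\}$, each time by less than $\frac14$. So $p\le\frac12$ and $\eta(\pi_i)\le\frac14$ throughout, however ties at $p=\frac12$ are resolved. But $\Pi_\delta$ allows $p=\frac34$, which has return $\frac9{32}$. □

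If ties are resolved by $w_0=w_1=\frac34$, the maxima in this example are attained. The objective is then continuous on $\{p\le\frac12\}$ and less than $\eta(\pi_i)$ elsewhere.

Letting $\tau\to0$ refutes the accuracy claim of [1, Theorem 2(iii)], even with a constant depending on the MDP. It also refutes the explicit bound of [1, Proposition 1(ii)], whose additive error vanishes on $\Pi_\delta$ and whose coefficient of $\tau$ is at most $1$ here.

## V. Conclusion

The improvement bound behind RCPI follows from one Bellman inequality and holds with the same penalty as in a non-robust MDP. The additional penalty on worst-case transitions is not needed for monotonicity and can prevent convergence to an optimal policy. Without it, the exact update converges under state coverage.

## Appendix A: Useful Lemmas

Both lemmas are standard [2], [3], [7], [9].

**Lemma 1** (Comparison). *If $f\le r+\gamma P_{u,\pi}f+c$ for a constant $c$, then $f\le V_u^\pi+\frac c{1-\gamma}$. The same holds with both inequalities reversed.*

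*Proof.* Subtracting $V_u^\pi=r+\gamma P_{u,\pi}V_u^\pi$ gives $\max(f-V_u^\pi)\le\gamma\max(f-V_u^\pi)+c$. For the reversed statement, use minima. □

For $v:\mathcal S\to\mathbb R$, write $q_v(s,a)=r(s)+\gamma\min_uP_u(\cdot|s,a)v$.

**Lemma 2** (Robust Bellman equation). *The function $V^\pi$ is the unique solution of $v(s)=\sum_a\pi(a|s)q_v(s,a)$, and $Q^\pi=q_{V^\pi}$. Consequently $g_\pi=0$, and*

$$V^\pi+g_{\pi'}\le r+\gamma P_{u,\pi'}V^\pi\qquad\text{for all }u,\pi'.\tag{2}$$

*There is a $\bar u$, depending only on $\pi$, for which (2) is an equality and $V^\pi=V^\pi_{\bar u}$.*

*Proof.* The right side of the equation is a $\gamma$-contraction in the sup norm, so there is a unique solution $v$. Lemma 1 gives $v\le V_u^\pi$ for every $u$. Since $\mathcal U$ is a product, one $\bar u$ attains all the minima in $q_v$, and then $v=V_{\bar u}^\pi$. Hence $v=V^\pi$ and $q_v=Q^\pi$. Averaging $Q^\pi(s,a)\le r(s)+\gamma P_u(\cdot|s,a)V^\pi$ over $a\sim\pi'(\cdot|s)$ gives (2), with equality at $\bar u$. □

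## Appendix B: Proof of Theorem 1

*Proof.* Fix any $u\in\mathcal U$, and write

$$P=P_{u,\pi},\qquad P'=P_{u,\pi'},\qquad W=\sum_{t\ge0}\gamma^tP^tg_{\pi'} .$$

Each row of $P-P'$ has $\ell_1$ norm at most $2\alpha$. Also $|g_{\pi'}|=|g_{\pi'}-g_\pi|\le2\alpha\epsilon$, so $\|W\|_\infty\le\frac{2\alpha\epsilon}{1-\gamma}$. By (2),

$$\begin{aligned}
V^\pi+W&=V^\pi+g_{\pi'}+\gamma PW\\
&\le r+\gamma P'(V^\pi+W)+\gamma(P-P')W\\
&\le r+\gamma P'(V^\pi+W)+\frac{4\gamma\epsilon\alpha^2}{1-\gamma}.
\end{aligned}$$

Apply Lemma 1 to $f=V^\pi+W$ and average over $\mu_0$:

$$\eta(\pi)+\rho_{\pi,u}\,g_{\pi'}\le\mu_0V_u^{\pi'}+\frac{4\gamma\epsilon\alpha^2}{(1-\gamma)^2}.$$

Minimizing both sides over $u$ gives (1). When $\pi'=\pi$, both $g_{\pi'}$ and $\alpha$ vanish, which gives the equality. □

## Appendix C: Proof of Theorem 2

*Proof of (i) and (ii).* Either objective is at most $\eta$ by Theorem 1, and equals $\eta(\pi_i)$ at $\pi_i$. Its maximizer therefore has $\eta(\pi_{i+1})\ge\eta(\pi_i)$. Every iteration except the last gains at least $\tau$, and $0\le\eta\le\frac1{1-\gamma}$. This proves (i). Item (ii) is the stopping condition rearranged. □

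Item (iii) uses one more standard fact. Call $\sigma\in\Pi_\delta$ *greedy* for a function $q$ if it maximizes $\sum_a\sigma(a|s)q(s,a)$ over $\Pi_\delta$ at every state. Equivalently, every action that does not maximize $q(s,\cdot)$ has probability exactly $\delta/|\mathcal A|$.

**Lemma 3.** *There is a function $V^*$ such that $V^\sigma\le V^*$ for all $\sigma\in\Pi_\delta$, with equality whenever $\sigma$ is greedy for $Q^*=q_{V^*}$.*

*Proof.* Let $V^*$ be the fixed point of the $\gamma$-contraction $v\mapsto\max_{\sigma\in\Pi_\delta}\sum_a\sigma(a|\cdot)q_v(\cdot,a)$. A greedy $\sigma$ has $V^\sigma=V^*$ by the uniqueness in Lemma 2. Now let $u$ attain all the minima in $q_{V^*}$. Every $\sigma\in\Pi_\delta$ satisfies $V^*\ge r+\gamma P_{u,\sigma}V^*$, so $V^*\ge V_u^\sigma\ge V^\sigma$ by Lemma 1. □

*Proof of (iii).* Fix $\pi=\pi_i$, and set

$$d=\|V^*-V^\pi\|_\infty,\qquad\theta=(1-\gamma)\max\{d,\lambda/2\}\in(0,1],\qquad H_\sigma=\max_sg_\sigma(s).$$

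The equality case of (2) gives $V^\pi\ge r+\gamma P_{\bar u,\sigma}V^\pi-H_\sigma$ for every $\sigma$. By Lemma 1,

$$V^\sigma-V^\pi\le V^\sigma_{\bar u}-V^\pi\le\frac{H_\sigma}{1-\gamma}.\tag{3}$$

*a) Choose a direction:* We find $\sigma\in\Pi_\delta$ such that

$$g_\sigma\ge0,\qquad H_\sigma\ge(1-\gamma)d,\qquad H_\sigma\ge\theta\,\alpha_{\pi,\sigma}.\tag{4}$$

If $d\ge\lambda/2$, take $\sigma$ greedy for $Q^\pi$. Then $g_\sigma\ge g_\pi=0$, and (3) gives $H_\sigma\ge H_{\pi^*}\ge(1-\gamma)d=\theta$. Since $\alpha_{\pi,\sigma}\le1$, this proves (4).

If $d<\lambda/2$, then $0\le Q^*-Q^\pi\le\lambda/2$. At each state, form $\sigma$ from $\pi$ by moving all probability above $\delta/|\mathcal A|$ from the non-maximizers of $Q^*(s,\cdot)$ to one maximizer. Each unit moved gains at least $\lambda/2$ in $Q^\pi$, and the amount moved is the total variation distance at that state. Hence $g_\sigma\ge0$ and $H_\sigma\ge\frac\lambda2\alpha_{\pi,\sigma}\ge\theta\alpha_{\pi,\sigma}$. Lemma 3 gives $V^\sigma=V^*$, so (3) supplies the middle inequality of (4).

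*b) Choose a step size:* For $t\in[0,1]$, the mixture $\sigma_t=(1-t)\pi+t\sigma$ lies in $\Pi_\delta$. It has $g_{\sigma_t}=tg_\sigma$ and $\alpha_{\pi,\sigma_t}=t\alpha_{\pi,\sigma}$. Using coverage, $g_\sigma\ge0$, $\epsilon\le\frac1{1-\gamma}$, and $\alpha_{\pi,\sigma}^2\le\alpha_{\pi,\sigma}\le H_\sigma/\theta$, we obtain

$$\eta(\pi_{i+1})-\eta(\pi)\ge M_\pi(\sigma_t)-\eta(\pi)\ge H_\sigma\Big(tm-\frac{4t^2}{(1-\gamma)^3\theta}\Big).$$

Take $t=m\theta(1-\gamma)^3/8$, which is at most $1$ because $m\le\frac1{1-\gamma}$. Then

$$\eta(\pi_{i+1})-\eta(\pi)\ge\frac{m^2\theta(1-\gamma)^3}{16}H_\sigma\ge\kappa\,d\max\{d,\lambda/2\}.$$

At termination the left side is less than $\tau$. Since $\eta(\pi^*)-\eta(\pi)\le d$, both bounds follow. □
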